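# THE AUDIT COMPLEXITY OF LEARNING FROM AN ARBITRARY BIASED JUDGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online learner that receives an LLM judge's score in every round, and the true reward only when it pays for an audit, needs to know how many audits the judge can replace. We answer this question for stochastic contextual bandits with any finite policy class and no model of the rewards or the bias. Plot each policy by its true value and its judged value, and call the resulting histogram the *profile*. We give an explicit formula, in terms of the profile, for the number of audits needed to reach average regret $\epsilon$ with $K$ actions. One algorithm attains it without knowing the profile, using an audit schedule fixed in advance. A lower bound matches it profile by profile, even for learners that know the profile and audit adaptively. The match is up to logarithmic factors in the horizon and an additive $K/\epsilon^2$, provided $K$ is at least polylogarithmic. The formula charges only for bad policies whose judged value is close to that of a good one. Consequently, a judge uncorrelated with the truth can make the number of audits independent of the policy class, while a judge with correlation $0.99$ can save essentially none.

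## 1 INTRODUCTION

LLM systems are increasingly tuned online against automated judges. Judges are cheap and biased, so their scores are supplemented by a small number of reliable audits. Anonymous (2027) formalize this as a contextual bandit with $T$ proxy rewards and at most $B$ clean ones. In a $d$-dimensional linear model, their algorithm PACE-U has regret $\widetilde O(dT/\sqrt B)$.

The same rate is attainable with no judge at all (Efroni et al., 2021), so it does not measure what a judge is worth. The experiments of Anonymous (2027) suggest that what matters is whether the judge's errors affect decisions. This leaves the central question open: *for a given relation between judged and true performance, how many audits are necessary and sufficient?*

Our answer uses the judge's score to identify a policy rather than to rank it. If a good policy is known to have judged value $v$, then free proxy feedback can discard every policy whose judged value differs from $v$, in either direction. Audits are needed only for the policies that remain. The number $v$ is unknown, but it has only $O(\log T)$ relevant bits, and audits can pay for those.

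The contributions are:

- **Complexity measure.** We define the *audit number* of a profile (equation 1).
- **Algorithm.** Guess-and-Match Elimination (GAME) attains the audit number on every instance. It also adapts to the best of exponentially many candidate corrections of the judge (Theorem 1).
- **Lower bounds.** We prove a matching bound for each profile, and a robustness–adaptation trade-off that holds under arbitrary adaptive auditing (Theorem 2).
- **Consequences.** Audits need to pay only for the logarithm of the number of policies that the judge confuses with the best one. A judge with Gaussian errors saves essentially no audits at high accuracy, whatever its correlation (Corollaries 1 and 2).

## 2 RELATED WORKS

**Bandits with Proxies and Budgeted Feedback.** Without contexts or a proxy, the minimax regret is $\Theta(T\sqrt{K/B})$ (Audibert & Bubeck, 2010). Anonymous (2027) improve on their worst-case rate when the bias has a known direction or the paired noise is small. They also prove a robustness–adaptation trade-off for uniform auditing. For a general policy class $\Pi$, Lee & Kosorok (2026) obtain $\widetilde O(T\sqrt{K\log|\Pi|/B})$ and a nearly matching worst-case lower bound. Ao et al. (2026) attain the asymptotically optimal cost of best-arm identification within a specified finite family of models. Our result determines how much of $\log|\Pi|$ a given, unmodeled judge removes.

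**Measures of Proxy Quality.** Reward hacking has been described through order reversals (Skalse et al., 2022), overoptimization curves (Gao et al., 2023) and correlation (Laidlaw et al., 2024). Closest to our profile are the moduli of transfer of Hanneke & Kpotufe (2024), for supervised learning. They record which pairs of source and target risks occur. The audit number depends on how many policies have each pair, and on the regret of exploring them. Counting hypotheses by error level goes back to Haussler et al. (1996). Our use of the judge resembles decoding with side information (Slepian & Wolf, 1973).

**Techniques.** GAME draws on policy elimination (Dudík et al., 2011), clipped estimators in the style of Catoni (2012), and random subsampling (Katz-Samuels & Jamieson, 2020). It uses variance bonuses as in Exp4.P and corralling (Beygelzimer et al., 2011; Luo et al., 2022), and replays earlier phases as in Hadiji (2019). The lower bound hides good policies among random ones, following Marinov & Zimmert (2021).

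## 3 PROBLEM FORMULATION

Let $T\ge4$ and $2\le K\le T$. In each round, a context $x_t$ and reward vectors $R^p_t,R^c_t\in[0,1]^K$ are drawn i.i.d. from an unknown joint law. The learner sees $x_t$, plays $A_t$, and sees the proxy reward $R^p_t(A_t)$. It then chooses $M_t\in\{0,1\}$ and sees the clean reward $R^c_t(A_t)$ if $M_t=1$. It must satisfy $\sum_tM_t\le B$ on every path.

The learner is given a finite indexed family $\Pi$ of maps from contexts to actions. For $j\in\{c,p\}$, let $V^j(\pi)=\mathbb E R^j_t(\pi(x_t))$. Put $V^\star=\max_\pi V^c(\pi)$ and $\mathrm{gap}(\pi)=V^\star-V^c(\pi)$. Values and gaps extend linearly to distributions over $\Pi$. The clean regret is
$$\mathrm{Reg}_c(T)=TV^\star-\mathbb E\sum_{t=1}^T R^c_t(A_t).$$

**The profile.** Let $\Delta_\pi$ and $w_\pi$ be $\mathrm{gap}(\pi)$ and $V^p(\pi)$ rounded down to the grid $\mathbb G=\{0,1/T,\dots,1\}$. Define
$$N(\Delta,w)=\#\{\pi:\Delta_\pi=\Delta,\ w_\pi=w\},\qquad G_\epsilon(v)=\sum_{\Delta\le\epsilon}N(\Delta,v).$$
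The array $N$ is the profile, and we call its positions *cells*. For an accuracy $\epsilon$ and an *exploration allowance* $\Gamma$, the **audit number** is
$$\mathsf A(\epsilon,\Gamma)=\min_{v:\,G_\epsilon(v)\ge1}\ \max_{\substack{(\Delta,w):\ \Delta>\epsilon\\ N(\Delta,w)\ge1}}\ \frac1{\Delta^2}\left[K\log\frac{N(\Delta,w)}{G_\epsilon(v)}-\frac{\Gamma}{\Delta}(w-v)^2\right]_+ ,\tag{1}$$
where an empty maximum is zero.

To interpret (1), suppose the learner seeks a good policy with judged value $v$. Ruling out the cell $(\Delta,w)$ takes about $K\log(N/G)$ units of evidence. Spending regret $\Gamma$ buys $\Gamma/\Delta$ rounds on that cell, and the judge supplies $(w-v)^2$ units in each. Audits supply the remainder at $\Delta^2$ units each.

**Candidate corrections.** The learner may also be given a list of functions $h_m(x,a,r)\in[0,1]$, with $h_1(x,a,r)=r$. An example is the score after a length penalty. We write $V^{(m)}$ and $\mathsf A_m$ for the proxy value and audit number when $R^p(a)$ is replaced by $h_m(x,a,R^p(a))$. No correction is assumed to be accurate.

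Throughout, $\widetilde O$ hides only powers of $\log T$, and $\psi(z)=\max\{-1,\min\{1,z\}\}$.

## 4 METHOD

GAME takes the budget $B$ and an integer allowance $1\le\Gamma\le T$. It maintains many guesses about the two values of a good policy. Each guess eliminates the policies that do not match it, and the audits decide which guesses get explored.

### 4.1 Audit Schedule and Guesses

Set $c_0=10^5$, $b=B/(2c_0\log_2T)$ and $\kappa(\Delta)=\min\{b\Delta^2,\Gamma\Delta\}/K$. Phase $j=1,2,\dots$ has parameters
$$\Delta_j=2^{-j},\quad n_j=\frac{c_0\Gamma}{\Delta_j},\quad q_j=\min\Big\{1,\frac{b\Delta_j}{\Gamma}\Big\},\quad \mu_j=\frac{\Delta_j}{K},\quad \eta_j=\frac{q_j\mu_j}{2},\quad\kappa_j=\kappa(\Delta_j).$$
It lasts $n_j$ rounds, or until time $T$, and audits each round independently with probability $q_j$. Within a phase we drop the index $j$, and sums run over that phase's rounds. Note that
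$$qn\Delta^2/K=c_0\kappa.\tag{2}$$

Before play, give each policy an independent mark $\xi_\pi\sim\mathrm{Unif}[0,1]$. A *guess* is a tuple $\theta=(m,v,u,i)$ with $v,u\in\mathbb G$ and an integer $0\le i\le\log_2|\Pi|$. Its candidate set starts as $\mathcal S^\theta=\{\pi:\xi_\pi\le2^{-i}\}$.

The *experts* of a phase are the guesses with $m\le e^{\kappa}$ and $\mathcal S^\theta\neq\emptyset$, together with an *incumbent* distribution over $\Pi$. The first incumbent is arbitrary.

Phases continue while $\kappa_j\ge\log T$. Afterwards, GAME plays the incumbent without auditing. If a coin ever calls for audit number $B+1$, GAME stops auditing and plays arbitrarily.

### 4.2 Action Selection

Each expert $\theta$ proposes a distribution $Q^\theta_t$ over $\Pi$. The incumbent proposes itself. A guess favors those of its candidates that have been explored least:
$$Q_t^\theta(\pi)\propto\mathbf 1\{\pi\in\mathcal S^\theta\}\exp\Big(\sum_{s<t}\frac{\mu}{p_s(\pi(x_s))}\Big).\tag{3}$$
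Write $Q(a|x)$ for the action probabilities induced by $Q$. GAME forms $Q_t=\sum_\theta W_t(\theta)Q_t^\theta$ and draws $A_t$ from $p_t(a)=(1-\Delta)Q_t(a|x_t)+\mu$. The weights are
$$W_t(\theta)\propto\exp\Big(\eta\sum_{s<t}y_s^\theta\Big),\qquad y_t^\theta=\sum_aQ_t^\theta(a|x_t)\,\widehat g_t(a),$$
where
$$\widehat g_t(a)=\widehat r_t(a)+\frac{2\mu}{p_t(a)},\qquad \widehat r_t(a)=\frac{M_t\mathbf 1\{A_t=a\}R_t^c(a)}{q\,p_t(a)}.$$
The next incumbent is the average of $Q_t$ over the phase.

### 4.3 Elimination

Let $\chi_t=\mathbf 1\{A_t=\pi(x_t)\}/p_t(A_t)$ and $\lambda_c=q\Delta/(400K)$. After a complete phase, the guess $(m,v,u,i)$ keeps a candidate $\pi$ exactly when
$$\sum_t\psi\Big(\lambda\chi_t\big[h_m(x_t,A_t,R_t^p(A_t))-v\big]\Big)\le50\lambda^2Kn+4\log T\tag{4}$$
for every $\lambda\in\{\pm2^{-k}:0\le k\le\log_2(400KT)\}$, and
$$\sum_t\psi\Big(\lambda_c\chi_tM_t\big[u-R_t^c(A_t)\big]/q\Big)\le50\lambda_c^2Kn/q+4\log T.\tag{5}$$
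Neither threshold contains $\log|\Pi|$, because only one good policy has to survive.

## 5 FUNDAMENTAL LIMITS AND THEORETICAL ANALYSIS

**Theorem 1 (The Audit Number Suffices).** *There is a universal constant $C$ with the following property. GAME uses at most $B$ audits. On every instance, and for every $m$ and $\epsilon\in(0,1]$ such that*
$$\Gamma\epsilon\ge K\log(mT|\Pi|)\qquad\text{and}\qquad B\ge C\log T\Big(\mathsf A_m(\epsilon,\Gamma)+\frac{K\log(mT)}{\epsilon^2}\Big),$$
*it has $\mathrm{Reg}_c(T)\le C(\epsilon T+\Gamma\log T)$.*

The algorithm knows neither $m$, $\epsilon$ nor the profile (proof in Appendix A). The next theorem shows that knowing the profile would not help.

**Theorem 2 (The Audit Number Is Necessary).** *There is a universal constant $C$ with the following property. Let $C\log^2T\le K\le T$ and $1\le\Gamma\le\epsilon T$. Let $N$ be any array of nonnegative integers on $\mathbb G^2$, supported in $[0,\frac14]\times[\frac38,\frac58]$, with $N(0,v)\ge1$ for some $v$. Suppose that*
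$$\mathsf A(\epsilon,\,C\Gamma\log^2T)\ge C\big(B\log^2T+K\epsilon^{-2}\log T\big).\tag{6}$$
*Then there is a finite family of $K$-action instances with profile $N$, sharing one context law and one policy class, for which the following hold under arbitrary adaptive auditing.*

*(i) **(Minimax Lower Bound).** If $\Gamma=\epsilon T$, every learner with budget $B$ has $\mathrm{Reg}_c(T)\ge\epsilon T/3$ on some member of the family.*

*(ii) **(Robustness–Adaptation Trade-off).** Let $\Gamma\le\epsilon T/32$. There is a further instance on the same contexts in which one action $a_0$ always has both the highest proxy mean and the highest clean mean. Every learner with budget $B$ whose expected regret against $a_0$ there is at most $\Gamma$ has $\mathrm{Reg}_c(T)\ge\epsilon T/8$ on some member of the family.*

The proof is in Appendix B. The support condition can always be met by an affine rescaling of the two rewards.

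**The characterization.** Let $B^\star(\epsilon)$ be the least budget with which some learner has regret at most $\epsilon T$ on all instances with profile $N$. Take $K$ and $N$ as in Theorem 2. Suppose $\epsilon^2T\ge K\log T\log(T|\Pi|)$, which up to logarithms is the usual condition for reaching accuracy $\epsilon$ with unlimited audits. Then, for a universal $C$,
$$B^\star(C\epsilon)\le C\log T\Big[\mathsf A\Big(\epsilon,\frac{\epsilon T}{\log T}\Big)+\frac{K\log T}{\epsilon^2}\Big],\qquad B^\star\Big(\frac\epsilon4\Big)\ge\frac{\mathsf A(\epsilon,C\epsilon T\log^2T)}{C\log^2T}-\frac K{\epsilon^2}.$$
Thus the audit complexity of a profile is $\mathsf A(\epsilon,\epsilon T)$, up to the displayed slack. Part (ii) shows that the dependence on $\Gamma$ is also inherent: a learner that spends only $\Gamma$ on an easy instance must pay the larger audit number for that allowance.

A learner that is not told the profile cannot avoid the term $K/\epsilon^2$. Take the $K$ constant policies and $R^p(a)=a/K$. Each cell holds at most one policy, so $\mathsf A=0$. The proxy says nothing about which action is best, so the bound $\Omega(T\sqrt{K/B})$ of Audibert & Bubeck (2010) applies.

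**When does a judge save audits?** We evaluate (1) in two contrasting cases (proofs in Appendix C).

**Corollary 1 (Few Confusable Policies).** *Let $\log(T|\Pi|)\le\ell\le T/K$, and run GAME with $\Gamma=\lceil\sqrt{KT\ell}\rceil$. Suppose that for some $m\le e^\ell$, some optimal policy $\pi^\star$ and some $k,\zeta\ge0$, all but at most $e^k$ policies satisfy*
$$\mathrm{gap}(\pi)\le3\,\big|V^{(m)}(\pi)-V^{(m)}(\pi^\star)\big|+\zeta.\tag{7}$$
*Then, with no knowledge of $m$, $k$ or $\zeta$,*
$$\mathrm{Reg}_c(T)=\widetilde O\Big(\sqrt{KT\ell}+\zeta T+T\sqrt{K(1+k+\log m)/B}\Big).$$

Taking $k=\log|\Pi|$ recovers the rate of Lee & Kosorok (2026). At the other extreme, suppose true value is an unknown $3$-Lipschitz function of judged value. Then (7) has no exceptions, and the budget term is that of a bandit without contexts. The function may rise and then fall, as under overoptimization, so the two values may have zero or negative correlation.

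**Corollary 2 (Gaussian Errors Save No Audits).** *Let $\rho\in[0,1)$ with $(4+\rho)/8\in\mathbb G$. In the coordinates $y=1-8\Delta$ and $z=8w-4$, let*
$$N(\Delta,w)=\big\lfloor e^{L(1-H(y,z))}\big\rfloor,\qquad H(y,z)=\frac{y^2-2\rho yz+z^2}{1-\rho^2}.$$
*If $\epsilon\in\mathbb G$ and $(\log T)/L\le\epsilon\le(1-\rho)/24$, then $\mathsf A(\epsilon,\Gamma)\ge KL/(2\epsilon)$ for every $\Gamma$. If the judge is replaced by a constant, then $\mathsf A(\epsilon,\Gamma)\le18KL/\epsilon$.*

This profile describes about $e^L$ policies whose two values are jointly Gaussian with correlation $\rho$. The judge's favorite policy has gap about $(1-\rho)/8$. When $\epsilon L\gg\log T$, improving on it by a large constant factor takes as many audits as having no judge, up to logarithms.

**Comparison with linear calibration.** Consider the linear model of Anonymous (2027), with features $\phi$ and parameters in the unit ball, i.i.d. contexts and $K$ actions. Let $\Pi$ consist of the greedy policies of a $1/T$-net of the ball. List the corrections $(r-\phi(x,a)^\top\vartheta+1)/3$, where $\vartheta$ runs through $1/T$-nets of the $s$-sparse vectors in the ball, for $s=1,2,\dots,d$.

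If the bias parameter is $s$-sparse, then (7) holds for all policies with $\zeta=2/T$ and $\log m=O(s\log(dT))$. Corollary 1 gives regret $\widetilde O(\sqrt{KdT}+T\sqrt{Ks/B})$ without knowledge of $s$ or the support. Their Theorem 3 removes $d$ from the budget term only for one known direction under a margin condition, although it allows arbitrary contexts and action sets.

## 6 CONCLUSION

The number of audits a judge can replace is governed by how many bad policies share a good policy's score. Equation (1) quantifies this for each profile, and a fixed audit schedule attains it.

The characterization is minimax over instances with a given profile. Further structure, such as small paired noise, can make a particular instance easier. The logarithmic slack appears inside the second argument of $\mathsf A$, where it can matter near a threshold. The lower bound requires $K\ge C\log^2T$, and GAME enumerates policies and corrections. An efficient algorithm and a version for adversarial contexts remain open.

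## A PROOF OF THEOREM 1

We may assume $\epsilon\le1/8$, since regret is at most $T$. For large $C$, the hypotheses give
$$b\ge\mathsf A_m(\epsilon,\Gamma),\qquad\kappa(\epsilon)\ge\log(mT),\qquad\epsilon\ge2/T,\qquad\log_2|\Pi|\le\Gamma\le T.\tag{8}$$
At most $\log_2T$ phases begin, and each has at most $e^\kappa(T+1)^3+1\le e^{5\kappa}$ experts.

Since $q_jn_j\le c_0b$, the coins request at most $B/2$ audits in expectation. By a Chernoff bound, they request more than $B$ with probability at most $e^{-B/6}\le1/T$. We therefore analyze the algorithm without its cap, which changes the regret by at most one.

Let $\mathcal F_t$ be the history through round $t$, including the marks. In the two lemmas, probabilities are conditional on the history at the start of the phase.

### A.1 Auxiliary Bounds

**Lemma 1 (Clipped Sums).** *Let $X_t$ be $\mathcal F_t$-measurable. Suppose $|\mathbb E[X_t|\mathcal F_{t-1},x_t]|\le1$ and $\mathbb E[X_t^2|\mathcal F_{t-1},x_t]\le s_t$, where $s_t\ge1$ is determined by $(\mathcal F_{t-1},x_t)$. Put $\bar X_t=\mathbb E[X_t|\mathcal F_{t-1}]$. For all real $\lambda$ and $y$,*
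$$\Pr\Big(\sum_t\psi(\lambda X_t)\ge\lambda\sum_t\bar X_t+2\lambda^2\sum_ts_t+y\Big)\le e^{-y}.$$

*Proof.* The inequality $e^{\psi(z)}\le1+z+z^2$ holds for all real $z$. With $s_t\ge1$, it gives
$$\mathbb E\big[e^{\psi(\lambda X_t)-2\lambda^2s_t}\,\big|\,\mathcal F_{t-1},x_t\big]\le\exp\big(\lambda\mathbb E[X_t|\mathcal F_{t-1},x_t]-\lambda^2\big).$$
By Hoeffding's lemma, the average of the right side over $x_t$ is at most $e^{\lambda\bar X_t}$. Apply Markov's inequality to the resulting supermartingale. □

**Lemma 2 (Regret and Exploration).** *Fix an expert $\theta$ at the start of a phase, and let $\sigma_t=\sum_aQ_t^\theta(a|x_t)/p_t(a)$. With probability at least $1-2T^{-3}$,*
$$\sum_t\mathrm{gap}(Q_t)+\mu\sum_t\sigma_t\le\sum_t\mathrm{gap}(Q^\theta_t)+9\Delta n.\tag{9}$$

*Proof.* Let $\Phi_t$ be the average over experts $\theta'$ of $\exp(\eta\sum_{s\le t}y_s^{\theta'})$. We have $0\le\eta\widehat g_t\le1$. The bound $e^z\le1+z+z^2$ on $[0,1]$ and Jensen's inequality give
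$$\Phi_t/\Phi_{t-1}\le1+\eta\sum_aQ_t(a|x_t)\widehat g_t(a)+\eta^2\sum_aQ_t(a|x_t)\widehat g_t(a)^2.$$
Since $Q_t(a|x_t)\le2p_t(a)$, the first sum has conditional mean at most $V^c(Q_t)+4\Delta$. Since $\widehat g_t^2\le2\widehat r_t^2+8$, the second has conditional mean at most $4K/q+8\le8K/q=4\Delta/\eta$. Hence
$$\mathbb E[\Phi_t|\mathcal F_{t-1}]\le\Phi_{t-1}e^{\eta(V^c(Q_t)+8\Delta)}.$$
By Markov's inequality, with probability at least $1-T^{-3}$,
$$\sum_ty_t^\theta\le\sum_tV^c(Q_t)+8\Delta n+(5\kappa+3\log T)/\eta.$$

Now apply Lemma 1 to $X_t=\sum_aQ^\theta_t(a|x_t)\widehat r_t(a)$, with $s_t=\sigma_t/q$ and $\lambda=-\eta$. No clipping occurs, $2\eta/q=\mu$, and $y_t^\theta=X_t+2\mu\sigma_t$. So with probability at least $1-T^{-3}$,
$$\sum_ty_t^\theta\ge\sum_tV^c(Q^\theta_t)+\mu\sum_t\sigma_t-3(\log T)/\eta.$$
Combine the last two displays. Since $\kappa\ge\log T$, the terms divided by $\eta$ total at most $11\kappa/\eta$. By (2), this equals $22\Delta n/c_0\le\Delta n$. □

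### A.2 Proof of the Theorem

**Step 1: The correct guess.** Work with the profile of $h_m$. Let $v$ attain the minimum in (1), put $G=G_\epsilon(v)$, and define
$$I(\pi)=\kappa(\Delta_\pi)+\frac{\Gamma(w_\pi-v)^2}{K\Delta_\pi}\qquad\text{for }\Delta_\pi>\epsilon.$$
Then $N(\Delta_\pi,w_\pi)\le Ge^{I(\pi)}$. If $\kappa(\Delta_\pi)=b\Delta_\pi^2/K$, this follows from $b\ge\mathsf A_m$. Otherwise it follows from $\kappa(\Delta_\pi)\ge\Gamma\epsilon/K\ge\log|\Pi|$. Summing over cells,
$$\sum_{\pi:\,\Delta_\pi>\epsilon}e^{-I(\pi)}\le(T+1)^2G.\tag{10}$$

Take $i=0$ if $G\le2\log T$. Otherwise choose $i$ with $\log T\le2^{-i}G\le2\log T$. With probability at least $1-1/T$, one of the $G$ policies counted by $G_\epsilon(v)$ has mark at most $2^{-i}$. Call the first such policy $\pi^\circ$, and let $u$ be $V^c(\pi^\circ)$ rounded down to $\mathbb G$. Then
$$u\ge V^\star-\epsilon-2/T\ge V^\star-2\epsilon.$$
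Let $\theta=(m,v,u,i)$. This guess is determined by the marks.

Let $J$ be the first index with $\Delta_J<4\epsilon$, so that $\Delta_J\ge2\epsilon$. By (8), $\kappa_j\ge\log(mT)$ for all $j\le J$. We show that, outside an event of probability $O(1/T)$, each phase $j\le J$ that begins does so with the following property:

$(H_j)$ The set $\mathcal S^\theta$ contains $\pi^\circ$, and all its members have gap at most $2\Delta_j$.

Property $(H_1)$ holds because all gaps are at most one.

**Step 2: Every candidate is explored.** Assume $(H_j)$. Then $\theta$ is an expert, and (9) gives
$$\sum_t\mathrm{gap}(Q_t)+\mu\sum_t\sigma_t\le11\Delta n.\tag{11}$$
Both sums are nonnegative. The increments in (3) lie in $[0,1]$, where $e^z\le1+2z$. So the normalizing constant of (3) grows by a factor of at most $e^{2\mu\sigma_t}$ in round $t$. For every $\pi\in\mathcal S^\theta$, it follows that
$$\sum_t\frac1{p_t(\pi(x_t))}\le\frac{\log|\Pi|+22\Delta n}{\mu}\le25Kn.\tag{12}$$

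**Step 3: The good policy survives.** Suppose $j<J$ and the phase is complete, so $n\le T$. Lemma 1 applies to the variables in (4) with $s_t=1/p_t(\pi(x_t))$ and mean $V^{(m)}(\pi)-v$. It applies to those in (5) with $s_t=1/(qp_t(\pi(x_t)))$ and mean $u-V^c(\pi)$.

For $\pi^\circ$, both means are at most $1/T$ in absolute value, so $\lambda\sum_t\bar X_t\le1\le\log T$. For each of the $O(\log T)$ tests, the probability that (12) holds and $\pi^\circ$ fails is therefore at most $T^{-3}$.

**Step 4: Bad policies are removed.** Fix $\pi\in\mathcal S^\theta$ with $\mathrm{gap}(\pi)\in(\Delta,2\Delta]$. As $\Delta\ge4\epsilon$, we have
$$\epsilon<\Delta/2\le\Delta_\pi\le2\Delta,\qquad u-V^c(\pi)\ge\Delta/2.$$
Let $P_\pi$ be the probability that (12) holds and $\pi$ passes every test, and put $z=V^{(m)}(\pi)-v$. Since $\psi$ is odd, Lemma 1 with $-\lambda$ gives
$$P_\pi\le T^4\exp(-\lambda nz+100\lambda^2Kn)$$
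for each $\lambda$ used in (4). If $|z|\ge1/T$, some such $\lambda$ has the sign of $z$ and magnitude in $[|z|/(400K),|z|/(200K)]$. Hence
$$P_\pi\le T^4e^{-nz^2/(800K)}.$$
If $|z|<1/T$, this bound exceeds one and so still holds. The same argument for (5), together with (2), gives
$$P_\pi\le T^4\exp(-\lambda_cn\Delta/2+100\lambda_c^2Kn/q)=T^4e^{-c_0\kappa/1600}.$$

Take the geometric mean of these two bounds, and use
$$z^2\ge\tfrac12(w_\pi-v)^2-T^{-2},\qquad \frac{c_0\Gamma}{2\Delta_\pi}\le n\le T,\qquad\kappa\ge\max\{\kappa(\Delta_\pi)/4,\ \log T\}.$$
With $c_0=10^5$, this yields $P_\pi\le T^{-5}e^{-I(\pi)}$.

Each policy is considered in at most one phase, and it belongs to the initial set with probability $2^{-i}$. By (10), these failure probabilities total at most $T^{-5}(T+1)^2\,2^{-i}G=O(1/T)$. Together with Steps 2 and 3, this proves $(H_j)$ for all $j\le J$.

**Step 5: Summing the regret.** In each phase $j\le J$, (11) gives $\sum_t\mathrm{gap}(Q_t)\le11c_0\Gamma$. It also shows that the incumbent after phase $J$ has gap at most $11\Delta_J$.

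In each later phase, apply Lemma 2 to the incumbent. The phase loses at most $9c_0\Gamma$ relative to it, and the incumbent's gap increases by at most $9\Delta_j$. All later incumbents therefore have gap at most $20\Delta_J\le80\epsilon$.

Uniform exploration costs at most $\Delta_jn_j=c_0\Gamma$ per phase. The failure events have total probability $O(1/T)$. Hence
$$\mathrm{Reg}_c(T)\le12c_0\Gamma\log_2T+80\epsilon T+O(1).\qquad\square$$

## B PROOF OF THEOREM 2

Write $\Gamma'=C\Gamma\log^2T$, $\mathsf A=\mathsf A(\epsilon,\Gamma')$ and $G=G_\epsilon$. We take $C$ large, which also forces $T$ to be large.

### B.1 Construction

**Types.** By (6), $\mathsf A>0$. So for each $v$ with $G(v)\ge1$, there is a cell $(\Delta_v,w_v)$ with $\Delta_v>\epsilon$ and
$$K\log\frac{N(\Delta_v,w_v)}{G(v)}\ge\mathsf A\Delta_v^2+\frac{\Gamma'}{\Delta_v}(w_v-v)^2.$$
Assign $v$ a *type* $\tau=(D,g)$ as follows. Choose $D\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $D\le\Delta_v<2D$. Let $g=0$ if $w_v=v$, and otherwise let $g$ be the power of two with $g/2<|w_v-v|\le g$.

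Then $D,g\le1/4$. Since $\epsilon\ge1/T$, at most $\log_2^2T$ types occur. Define
$$I_\tau=\frac{\mathsf AD^2+\Gamma'g^2/(8D)}K,\qquad F_\tau=\Big\lfloor\frac{e^{I_\tau}}{T+1}\Big\rfloor.$$
By (6), $I_\tau\ge C\log T$. For every $v$ of type $\tau$,
$$F_\tau G(v)\le N(\Delta_v,w_v)/(T+1).\tag{13}$$

**Contexts and actions.** Let $S=\lfloor K/(32\log_2^2T)\rfloor\ge1024$. A context contains an independent uniform *slot* $U_{\tau,f}\in[S]$ for every type $\tau$ and every $f\in[F_\tau]$. It also contains independent auxiliary uniform variables, which policies use to randomize.

Each type has a *block* of $16S$ actions. An action in the block consists of a slot $s\in[S]$ and a label
$$(\alpha,\beta,\nu,\gamma)\in\{0,\epsilon\}\times\{D,3D\}\times\{\tfrac38,\tfrac58\}\times\{-\tfrac54g,\tfrac54g\}.$$
An instance is specified by a hidden index $f_\tau\in[F_\tau]$ for each type. A play in block $\tau$ is a *hit* if $s=U_{\tau,f_\tau}$, and a *miss* otherwise. Given this outcome, the two rewards are independent Bernoulli variables with the following means.

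| | Clean mean | Proxy mean |
|---|---|---|
| Hit | $7/8-\alpha$ | $\nu$ |
| Miss | $7/8-\beta$ | $\nu+\gamma$ |

All these means lie in $[1/16,15/16]$.

The blocks use at most $K/2$ actions. Add four *plain* actions with Bernoulli rewards whose (clean, proxy) means form the set $\{\frac78-\epsilon,\frac58\}\times\{\frac38,\frac58\}$. Add an action $a_0$ with means $(\frac78-\frac\epsilon2,1)$. The remaining actions are copies of plain ones.

**Policies.** Consider each of the $N(\delta,v)$ entries of each cell with $\delta\le\epsilon$, and let $\tau$ be the type of $v$. For each $f\in[F_\tau]$, create a policy that plays slot $U_{\tau,f}$ in block $\tau$. Its label is random, with coordinate means
$$\Big(\delta,\ \frac{S\Delta_v-\delta}{S-1},\ v,\ \frac{S(w_v-v)}{S-1}\Big).$$
Each of these lies between the two allowed values of its coordinate.

If $f=f_\tau$, the policy always hits, and its clean and proxy values are $(\frac78-\delta,v)$. Otherwise it hits with probability $1/S$, and its values are $(\frac78-\Delta_v,w_v)$.

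The cells with $\Delta\le\epsilon$ are now filled exactly. There are at most $T+1$ values of $v$, so (13) shows that no other cell is overfilled. Fill the remaining entries with mixtures of plain actions. For every choice of hidden indices, $V^\star=7/8$ and the profile is exactly $N$.

### B.2 Indistinguishability

Call a block *null* if each play in it is declared a hit with probability $1/S$ by a fresh hidden coin.

Fix a type $\tau$, and let every other block be either null or assigned a fixed index. Let $P_f$ be the law of the interaction when $f_\tau=f$, and $P_0$ its law when block $\tau$ is null.

Let $\omega$ be the record of actions, audit decisions and observed rewards, stopped after play number $n=\lceil16\Gamma/D\rceil$ in block $\tau$ or at time $T$. Contexts are not part of $\omega$. Let $Y$ count the plays in block $\tau$ within $\omega$, and $Z$ the hits among them.

**Lemma 3 (The Hidden Index Is Undetectable).** *For every learner with budget $B$ and every event $\mathcal E$ determined by $\omega$,*
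$$\frac1{F_\tau}\sum_fP_f(\mathcal E)\ge P_0(\mathcal E)-T^{-3},\qquad\frac1{F_\tau}\sum_f\mathbb E_f[Y/4-Z]\ge-2T^{-2}.$$

*Proof.* Write $I=I_\tau$, and let $\mathbf U_f\in[S]^T$ list the values of $U_{\tau,f}$ over all rounds.

*Most slot sequences are nearly independent of the record.* Under $P_0$ the sequences $\mathbf U_f$ are independent. Their mutual informations with $\omega$ therefore sum to at most the entropy of $\omega$, which is at most $T\log(6K+1)$.

Let $P_\otimes$ be the product of the $P_0$-law of $\omega$ and the uniform law on $[S]^T$. Let $\mathrm{TV}_f$ be its total variation distance from the $P_0$-law of $(\omega,\mathbf U_f)$. The inequalities of Pinsker and Jensen give
$$\frac1{F_\tau}\sum_f\mathrm{TV}_f\le\sqrt{\frac{T\log(6K+1)}{2F_\tau}}\le T^2e^{-I/2}.\tag{14}$$

*The likelihood ratio has a small second moment.* Consider a play in block $\tau$ at time $t$, with slot $s_t$. Let $o_t^+$ and $o_t^-$ be the probabilities of its observed reward bits under a hit and a miss. Both are at least $1/256$, and
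$$|o_t^+-o_t^-|\le\tfrac54g+3DM_t.$$
Put $\bar o_t=o_t^+/S+(1-1/S)o_t^-$. The context law and the learner's rules are the same under $P_f$ and $P_0$. Hence, up to the stopping time, $dP_f/dP_0=\mathcal L(\omega,\mathbf U_f)$, where
$$\mathcal L(\omega,\mathbf U)=\prod_t\frac{o_t^+\mathbf 1\{\mathbf U(t)=s_t\}+o_t^-\mathbf 1\{\mathbf U(t)\ne s_t\}}{\bar o_t}$$
and the product runs over the $Y$ plays in the block.

Under $P_\otimes$, given $\omega$, the factors are independent. Each has mean one and variance at most $c(g^2+M_tD^2)/S$, for a universal $c$. Therefore
$$\mathbb E_\otimes[\mathcal L|\omega]=1,\qquad\mathbb E_\otimes\mathcal L^2\le\exp\big(c(ng^2+BD^2)/S\big)\le e^{I/4}.\tag{15}$$
The last inequality uses $n\le17\Gamma/D$, $1/S\le64(\log_2^2T)/K$, the definition of $\Gamma'$, and (6).

*Change of measure.* Let $\Psi(\omega,\mathbf U)\in[0,1]$ and $\Lambda=e^{3I/8}$. Since $\min\{\mathcal L,\Lambda\}\ge\mathcal L-\mathcal L^2/\Lambda$,
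$$\mathbb E_f\Psi(\omega,\mathbf U_f)\ge\mathbb E_0\big[\min\{\mathcal L,\Lambda\}\Psi\big]\ge\mathbb E_\otimes[\mathcal L\Psi]-\frac{\mathbb E_\otimes\mathcal L^2}\Lambda-\Lambda\,\mathrm{TV}_f.$$
By (14) and (15), the last two terms average to at most $(1+T^2)e^{-I/8}\le T^{-3}$. Taking $\Psi=\mathbf 1_{\mathcal E}$ proves the first claim.

For the second, take $\Psi=(T+Y/4-Z)/(2T)$. We have
$$\mathbb E_\otimes[\mathcal LZ|\omega]=\sum_t\frac{o_t^+}{S\bar o_t}\le\frac{256Y}S\le\frac Y4,$$
so $\mathbb E_\otimes[\mathcal L\Psi]\ge1/2$, and the claim follows. □

### B.3 Proof of Theorem 2 (i)

Draw the hidden indices independently and uniformly, and let $T_\tau$ be the total number of plays in block $\tau$. No action has clean mean above $V^\star$. A miss costs at least $D$, and a play outside the blocks costs at least $\epsilon/2$.

Since $\Gamma=\epsilon T$ and $D\ge\epsilon$, we have $Y=\min\{n,T_\tau\}\ge\epsilon T_\tau/D$. By Lemma 3, the expected regret incurred in block $\tau$ is at least
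$$D\,\mathbb E[Y-Z]\ge\tfrac34\epsilon\,\mathbb ET_\tau-T^{-2}.$$
The regret averaged over the family is thus at least $\epsilon T/2-T^{-2}\log_2^2T$. As $\epsilon T\ge1$, this is at least $\epsilon T/3$. □

### B.4 Proof of Theorem 2 (ii)

Let the further instance have all blocks null. There, $a_0$ has the highest proxy mean and the highest clean mean. A play in block $\tau=(D,g)$ loses at least $(1-1/S)D-\epsilon/2\ge D/4$ against it.

By Markov's inequality, the event $\mathcal E=\{\sum_\tau DT_\tau<16\Gamma\}$ has probability at least $3/4$ on this instance. For each type, $\mathcal E$ is determined by that type's record $\omega$, because $\mathcal E$ fails once the block is played $n$ times.

Give the blocks uniformly random hidden indices one at a time, applying Lemma 3 at each step. Averaged over the family, $\mathcal E$ has probability at least $3/4-T^{-3}\log_2^2T\ge1/2$.

On $\mathcal E$, fewer than $16\Gamma/\epsilon\le T/2$ plays are in blocks, and every other play costs at least $\epsilon/2$. The average regret is therefore at least $\epsilon T/8$. □

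## C PROOFS OF THE COROLLARIES

**Proof of Corollary 1.** Use the profile of $h_m$, take $v=w_{\pi^\star}$, and set
$$\epsilon=\max\Big\{2\zeta+\frac6T,\ \frac{36\Gamma}T,\ \sqrt{\frac{CK(k+\log(mT))\log T}{B}}\Big\}.$$
We may assume $\epsilon\le1$.

Suppose a cell with $\Delta>\epsilon$ contains a policy satisfying (7). Then $\Delta\le3|w-v|+3/T+\zeta$, so $|w-v|\ge\Delta/6$. It follows that
$$\Gamma(w-v)^2/\Delta\ge\Gamma\epsilon/36\ge K\ell\ge K\log|\Pi|,$$
and the cell contributes zero to (1).

Every other cell holds at most $e^k$ policies, so $\mathsf A_m(\epsilon,\Gamma)\le Kk/\epsilon^2$. Finally, $\Gamma\epsilon\ge36K\ell\ge K\log(mT|\Pi|)$, and Theorem 1 applies. □

**Proof of Corollary 2.** We have
$$H(y,z)=z^2+\frac{(y-\rho z)^2}{1-\rho^2},$$
and $H$ is symmetric, so $H\ge\max\{y^2,z^2\}$. Nonempty cells therefore have $|y|,|z|\le1$, which is the support condition of Theorem 2. The cell $(y,z)=(1,\rho)$ is nonempty and has $\Delta=0$.

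Fix $v$ with $G_\epsilon(v)\ge1$, and put $z=8v-4$. Let $y\ge1-8\epsilon$ be the coordinate of the fullest cell counted by $G_\epsilon(v)$, and let $y'=1-16\epsilon$. Then
$$H(y,z)-H(y',z)=\frac{(y-y')(y+y'-2\rho z)}{1-\rho^2}\ge\frac{8\epsilon(1-\rho)}{1-\rho^2}\ge4\epsilon.$$
Rounding down loses at most a factor of two, and $G_\epsilon(v)$ sums at most $T+1$ cells. Hence
$$\frac{N(2\epsilon,v)}{G_\epsilon(v)}\ge\frac{e^{4\epsilon L}}{2(T+1)}\ge e^{2\epsilon L}.$$
This cell has $w=v$, so it contributes at least $2K\epsilon L/(2\epsilon)^2=KL/(2\epsilon)$ to (1).

With a constant judge, all policies have the same judged value, and $G_\epsilon\ge1$ there. The cell at gap $\Delta$ holds at most $(T+1)e^{L(1-y^2)}\le T^2e^{16L\Delta}$ policies. Therefore $\mathsf A\le16KL/\epsilon+2K(\log T)/\epsilon^2\le18KL/\epsilon$. □
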